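\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Aip}{\mathcal{A}}
\newcommand{\Aipp}{\hat{\mathcal{A}}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bi}{\bar{\imath}}
\newcommand{\bj}{\bar{\jmath}}
\newcommand{\eqd}{\overset{d}{=}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\title{On two independent Airy processes in one Airy sheet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

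\begin{abstract}
Baik and Liu proved that the supremum of the average of the parabolic Airy process and its time reversal has the law of the larger of two independent GUE Tracy-Widom variables. We find the smaller one, as a variational expression in the top two curves of the Airy line ensemble. The identity extends to processes in the spatial variable: two explicit functionals of a single extended Airy sheet are jointly distributed as the maximum and the minimum of two independent parabolic Airy processes. We also obtain an explicit Airy process that is independent of the top curve. These results are limits of an exact identity for the O'Connell-Yor polymer, which expresses the product of two independent partition functions in one environment.
\end{abstract}

\section{Introduction and result}

\subsection{Airy process}

We begin with notation.

\begin{defn}
Let $F_2$ be the GUE Tracy-Widom distribution function, and let $\chi_1,\chi_2$ be independent random variables with this law. Let $\Aip_1>\Aip_2>\cdots$ be the Airy line ensemble \cite{PS,CH}. Its top curve $\Aip=\Aip_1$ is the Airy process. Put $\Aipp_i(\tau)=\Aip_i(\tau)-\tau^2$ and $\Aipp=\Aipp_1$, and let $\Aipp^{(1)},\Aipp^{(2)}$ be independent copies of $\Aipp$.
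\end{defn}

Several variational problems for $\Aipp$ have Tracy-Widom answers. The supremum of $\Aipp$ is a multiple of a GOE variable \cite{Joh}, and the supremum of $\Aipp^{(1)}+\Aipp^{(2)}$ is a multiple of a GUE variable \cite{BL2}. In the following identity, one Airy process produces two independent variables.

\begin{thm}[\cite{BL}]\label{thm:BL}
We have
\begin{equation}
U:=\sup_{\tau\in\R}\frac{\Aipp(\tau)+\Aipp(-\tau)}{2}\eqd\max\{\chi_1,\chi_2\}.
\end{equation}
\end{thm}

Where is the other variable, $\min\{\chi_1,\chi_2\}$? The proof in \cite{BL} does not say. It uses last passage percolation with a rotational symmetry \cite{BR}; see also \cite{Bor,TW,FR}. In that model the two independent objects are the components of the $2$-quotient of a Young diagram. They are told apart by the parities of the row lengths, which have no evident meaning in the scaling limit.

Our first result answers the question. We penalize the expression in Theorem~\ref{thm:BL} by the smallest gap between the top two curves.

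\begin{thm}\label{thm:one}
Set
\begin{equation}
V:=\sup_{\tau\ge0}\Big(\Aipp(\tau)+\Aipp(-\tau)-\min_{|\sigma|\le\tau}\big(\Aip_1(\sigma)-\Aip_2(\sigma)\big)\Big).
\end{equation}
Then
\begin{equation}
(U,\;V-U)\eqd\big(\max\{\chi_1,\chi_2\},\;\min\{\chi_1,\chi_2\}\big)
\quad\text{and}\quad
(\Aip(0),\;V-\Aip(0))\eqd(\chi_1,\chi_2).
\end{equation}
\end{thm}

\subsection{Airy sheet}

Theorem~\ref{thm:one} is the one-point case of an identity between processes.

\begin{defn}
Let $\Sh$ be the extended Airy sheet of \cite{DZ}. Thus $\Sh(x;y)$ is the last passage value from $(x,0)$ to $(y,1)$ in the directed landscape \cite{DOV}. For $x_1\le x_2$, $\Sh(x_1,x_2;y,y)$ is the largest total length of two disjoint paths from $(x_1,0)$ and $(x_2,0)$ to $(y,1)$. For $\xi\ge0$ set
\begin{equation}
\cU(y):=\sup_{\tau\in\R}\frac{\Sh(\tau;y)+\Sh(-\tau;y)}{2},\qquad
\cV_\xi(y):=\sup_{\tau\ge\xi}\Sh(-\tau,\tau;y,y).
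\end{equation}
\end{defn}

The sheet is continuous, $\Sh(x;\cdot)\eqd\Aipp(\cdot-x)$, and $\Sh(x_1,x_2;y,y)\le\Sh(x_1;y)+\Sh(x_2;y)$. By \cite[Corollary 10.7]{DOV}, $\Sh(x;y)+(x-y)^2$ is bounded by a random multiple of $\log^2(2+|x|+|y|)$. Hence the suprema over $\tau$ in this subsection are attained, and they are continuous in $y$.

Our main theorem is as follows.

\begin{thm}\label{thm:main}
The following hold as identities between pairs of processes on $\R$.
\begin{enumerate}
\item[(i)] $(\cU,\;\cV_0-\cU)\eqd\big(\max\{\Aipp^{(1)},\Aipp^{(2)}\},\;\min\{\Aipp^{(1)},\Aipp^{(2)}\}\big)$.
\item[(ii)] For each fixed $\xi\ge0$, $\big(\Sh(\xi;\cdot),\;\cV_\xi-\Sh(\xi;\cdot)\big)\eqd\big(\Aipp^{(1)}(\cdot-\xi),\;\Aipp^{(2)}(\cdot+\xi)\big)$.
\end{enumerate}
\end{thm}

Part (ii) sharpens a known inequality. Ganguly and Hegde \cite{GH} proved a van den Berg-Kesten (BK) inequality for the Airy line ensemble: conditionally on $\Aipp_1$, the curve $\Aipp_2$ is stochastically dominated by an unconditioned copy of $\Aipp_1$. Realize the ensemble by $\Aipp_1(y)=\Sh(0;y)$ and $\Aipp_1(y)+\Aipp_2(y)=\Sh(0,0;y,y)$. The term $\tau=0$ in $\cV_0$ gives
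\begin{equation}
\Aipp_2\le\cV_0-\Aipp_1 ,
\end{equation}
and the right side is an independent copy of $\Aipp_1$. So the inequality becomes an equality in law once the two starting points are allowed to move apart symmetrically.

Both parts follow from a single formula. For $y\le y'$ define
\begin{equation}
\cC_\xi(y,y')=\cC_\xi(y',y):=\sup_{\tau\ge\xi}\big(\Sh(\tau;y)+\Sh(-\tau;y')\big).
\end{equation}

\begin{thm}\label{thm:general}
Let $\xi\ge0$. For $p=1,\dots,m$ let $y_p\in\R$ and $u_p,v_p,w_p\in\R\cup\{\infty\}$. Then
\begin{equation}\label{eq:general}
\begin{split}
&\Prob\big[\Sh(\xi;y_p)\le u_p,\ \Sh(-\xi;y_p)\le v_p,\ \cC_\xi(y_p,y_q)\le u_p+v_q,\ \cV_\xi(y_p)\le w_p\ \text{ for all }p,q\big]\\
&=\Prob\big[\Aipp^{(1)}(y_p-\xi)\le u_p,\ \Aipp^{(2)}(y_p+\xi)\le v_p,\ \Aipp^{(1)}(y_p-\xi)+\Aipp^{(2)}(y_p+\xi)\le w_p\ \text{ for all }p\big].
\end{split}
\end{equation}
\end{thm}

All of these statements concern the sheet, that is, one pair of times in the landscape. For the reflection symmetry, which underlies the GOE identity of \cite{Joh}, a sheet-level theory was recently developed by Syed \cite{Syed}.

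\subsection{O'Connell-Yor polymer}

We derive Theorem~\ref{thm:general} from an identity at positive temperature.

\begin{defn}
Let $B_m$, $m\in\Z$, be independent standard Brownian motions. For $i\le k$, a path $\pi$ from $(s,i)$ to $(t,k)$ is given by jump times $s=t_{i-1}\le t_i\le\dots\le t_{k-1}\le t_k=t$, and is on level $m$ during $[t_{m-1},t_m)$. Its weight is $W(\pi)=\sum_{m=i}^k(B_m(t_m)-B_m(t_{m-1}))$. The partition function of \cite{OY} is
\begin{equation}
Z_{s,t}(i,k):=\int e^{W(\pi)-(t-s)/2}\,d\pi,\qquad d\pi=dt_i\cdots dt_{k-1},
\end{equation}
with $Z_{s,t}(i,k)=0$ for $i>k$. We abbreviate $Z=Z_{0,t}$.
\end{defn}

Fix integers $a\le b$. Write $\bi=a+b-1-i$, a reflection that maps $\{i\ge b\}$ onto $\{i<a\}$. Define the finite sums
\begin{equation}
Q(k,l):=\sum_{i\ge b}Z(i,k)Z(\bi,l),\quad
C(k,l):=Q(k\wedge l,k\vee l),\quad
D(k):=Q(k,k-1)-Q(k-1,k).
\end{equation}
Two paths are called disjoint if one is strictly below the other in the interior of their common time interval. By the Karlin-McGregor formula (see \cite{OC}),
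\begin{equation}\label{eq:KM}
D(k)=\sum_{i=b}^k\iint e^{W(\pi)+W(\pi')-t}\,d\pi\,d\pi'\ \ge0,
\end{equation}
where the integral is over disjoint paths $\pi$ from $(0,\bi)$ to $(t,k-1)$ and $\pi'$ from $(0,i)$ to $(t,k)$.

\begin{thm}\label{thm:polymer}
Let $t>0$ and $a\le b$, and let $Z^{(1)},Z^{(2)}$ be independent copies of $Z$. For finitely supported $f,g,h:\Z\to[0,\infty)$, put
\begin{equation}
H:=\sum_kf(k)Z(a,k)+\sum_kg(k)Z(b,k)+\sum_{k,l}f(k)g(l)C(k,l).
\end{equation}
Then
\begin{equation}\label{eq:polymer}
\E\,e^{-H-\sum_kh(k)D(k)}
=\E\,e^{-\sum_k\left(f(k)Z^{(1)}(a,k)+g(k)Z^{(2)}(b,k)+h(k)Z^{(1)}(a,k)Z^{(2)}(b,k)\right)}.
\end{equation}
\end{thm}

Taking $f=0$, we see that $(D(k)/Z(b,k))_{k\ge b}$ is independent of $Z(b,\cdot)$ and has the law of $(Z(a,k))_{k\ge b}$. Keeping only the term $i=b$ of \eqref{eq:KM} then gives a BK inequality for this polymer. Inequalities of this type for the log-gamma polymer and the KPZ equation were proved by Ganguly, Hegde and Zhang \cite{GHZ} using the geometric RSK correspondence.

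The proof of Theorem~\ref{thm:polymer} uses neither RSK nor Fredholm determinants. It starts from an integration by parts formula, Lemma~\ref{lem:ibp}. This is a semi-discrete, matrix form of the formula of Gu and Quastel \cite[Proposition 2.2]{GQ} for the KPZ equation; related two-replica identities appear in \cite{GQX,RSZZ}. The quadratic expression in the lemma is, up to diagonal terms, the Sklyanin bracket known for path matrices of planar networks \cite{GSV}. The new step is to combine these identities into vector fields that preserve $D$ (Lemma~\ref{lem:key}).

\section{Proof of Theorem~\ref{thm:polymer}}

The entries of $Z_{0,s}$ have moments of all orders, uniformly for bounded $s$. This justifies the differentiations under expectations below.

\subsection{Integration by parts}

Call $F$ admissible if $F=\Phi(Z)$, where $\Phi$ is a smooth function of finitely many entries, and $\Phi$ and its gradient grow at most polynomially on the nonnegative orthant. For $i,k\in\Z$, let $X_{ik}$ act on such $F$ by the chain rule, with
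\begin{equation}\label{eq:X}
X_{ik}Z(j,l):=(1_{j>i}-1_{l<k})\,Z(i,l)Z(j,k).
\end{equation}
The right side vanishes if $j>l$. It also vanishes if $i\ge k$.

\begin{lem}\label{lem:ibp}
For all $i,k$ and all admissible $F$,
\begin{equation}
\E\big[(Z(i+1,k)-Z(i,k-1))F\big]=\E[X_{ik}F].
\end{equation}
\end{lem}

\begin{proof}
Both sides are zero if $i\ge k$, so let $i<k$. For $0\le s\le t$ put
\[
\rho^{jl}_m(s)=Z_{0,s}(j,m)Z_{s,t}(m,l),\qquad J^{jl}_m(s)=Z_{0,s}(j,m)Z_{s,t}(m+1,l).
\]
The first is the contribution to $Z(j,l)$ of the paths that are on level $m$ at time $s$. The second is the density of the contribution of the paths that jump from $m$ to $m+1$ at time $s$. Hence $\rho^{jl}_m$ is $C^1$, and
\begin{equation}\label{eq:continuity}
\tfrac{d}{ds}\rho^{jl}_m=J^{jl}_{m-1}-J^{jl}_m .
\end{equation}

For a path $\pi$ from $(0,i)$ to $(t,k)$, let $\phi(\pi)=\E[e^{W(\pi)-t/2}F]$. By the Cameron-Martin theorem, $\phi(\pi)$ is the expectation of $F$ after each $B_m$ is given a unit drift on $[t_{m-1},t_m]$. This drift increases the weight of any other path $\pi'$ by the time that $\pi$ and $\pi'$ spend on the same level. That time is at most $t$, and its derivative in $t_m$ is $1_{\pi'(t_m)=m}-1_{\pi'(t_m)=m+1}$ for almost every $\pi'$. Differentiating and then undoing the shift, we find that $\phi$ is $C^1$ and
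\[
\frac{\partial\phi}{\partial t_m}=\E\Big[e^{W(\pi)-t/2}\sum_{j,l}\partial_{jl}\Phi(Z)\,\big(\rho^{jl}_m-\rho^{jl}_{m+1}\big)(t_m)\Big].
\]
We sum over $m=i,\dots,k-1$ and integrate over the simplex of jump times. The vector $(1,\dots,1)$ is tangent to every face except $t_{k-1}=t$ and $t_i=0$. Therefore
\begin{equation}\label{eq:div}
\E\big[(Z(i,k-1)-Z(i+1,k))F\big]
=\E\Big[\sum_{j,l}\partial_{jl}\Phi(Z)\int_0^t\sum_mJ^{ik}_m\big(\rho^{jl}_m-\rho^{jl}_{m+1}\big)\,ds\Big].
\end{equation}
Regrouping the four factors gives $J^{ik}_m\rho^{jl}_m=\rho^{il}_mJ^{jk}_m$ and $J^{ik}_m\rho^{jl}_{m+1}=J^{il}_m\rho^{jk}_{m+1}$. So by \eqref{eq:continuity},
\[
\sum_mJ^{ik}_m\big(\rho^{jl}_m-\rho^{jl}_{m+1}\big)=\frac{d}{ds}\sum_{m<m'}\rho^{il}_m\rho^{jk}_{m'} .
\]
The last sum equals $1_{l<k}Z(i,l)Z(j,k)$ at $s=t$, and $1_{i<j}Z(i,l)Z(j,k)$ at $s=0$. Thus the integral in \eqref{eq:div} is $-X_{ik}Z(j,l)$.
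\end{proof}

\subsection{Vector fields that preserve $D$}

Write
\[
H^f_k:=\frac{\partial H}{\partial f(k)}=Z(a,k)+\sum_lC(k,l)g(l),\qquad
H^g_k:=\frac{\partial H}{\partial g(k)}=Z(b,k)+\sum_lC(k,l)f(l).
\]

\begin{lem}\label{lem:key}
Let $F=Re^{-H}$, where $R$ is a polynomial in the variables $D(k)$ that does not depend on $f,g$. Then for every $y\in\Z$,
\begin{equation}\label{eq:key}
\E[D(y)F]=\E\big[\big(H^f_yH^g_y-C(y,y)\big)F\big]=\E\Big[\frac{\partial^2F}{\partial f(y)\,\partial g(y)}\Big].
\end{equation}
\end{lem}

\begin{proof}
The second equality is a direct differentiation. For the first, note that $F$ is admissible because $H\ge0$ on the orthant. Define the finite sum
\[
\cX_y:=\sum_{i\ge b}\big(Z(i,y)X_{\bi y}-Z(\bi,y)X_{iy}\big).
\]
For $i\ge b$ we have $X_{\bi y}Z(i,y)=Z(i,y)Z(\bi,y)$ and $X_{iy}Z(\bi,y)=0$. Lemma~\ref{lem:ibp} therefore gives
\begin{align*}
\E\big[(Z(\bi+1,y)-Z(\bi,y-1))Z(i,y)F\big]&=\E\big[Z(i,y)X_{\bi y}F+Z(i,y)Z(\bi,y)F\big],\\
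\E\big[(Z(i+1,y)-Z(i,y-1))Z(\bi,y)F\big]&=\E\big[Z(\bi,y)X_{iy}F\big].
\end{align*}
Subtract and sum over $i\ge b$. The terms $Z(\bi+1,y)Z(i,y)-Z(\bi,y)Z(i+1,y)$ telescope to $Z(a,y)Z(b,y)$, and we obtain
\begin{equation}\label{eq:ward}
\E\big[\big(Z(a,y)Z(b,y)-D(y)-C(y,y)\big)F\big]=\E[\cX_yF].
\end{equation}

It remains to compute $\cX_yF$. Since $C(y,l)=1_{l\ge y}Q(y,l)+1_{l<y}Q(l,y)$, formula \eqref{eq:X} gives
\begin{equation}\label{eq:XZ}
\cX_yZ(j,l)=Z(j,y)\Big(C(y,l)-\sum_{b\le i<j}Z(i,l)Z(\bi,y)-\sum_{b\le i\le\bj}Z(i,y)Z(\bi,l)\Big).
\end{equation}
For $j=a$ and $j=b$ both sums are empty, so that
\begin{equation}\label{eq:Xab}
\cX_yZ(a,l)=Z(a,y)C(y,l),\qquad \cX_yZ(b,l)=Z(b,y)C(y,l).
\end{equation}
Next apply \eqref{eq:XZ} to both factors in $Q(k,l)=\sum_{j\ge b}Z(j,k)Z(\bj,l)$. With $\alpha_i=Z(i,k)Z(\bi,y)$ and $\gamma_i=Z(i,y)Z(\bi,l)$,
\begin{align*}
\cX_yQ(k,l)&=C(k,y)Q(y,l)+Q(k,y)C(y,l)-\sum_{b\le i<j}\alpha_i\gamma_j-\sum_{b\le i\le j}\alpha_j\gamma_i\\
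&=C(k,y)Q(y,l)+Q(k,y)C(y,l)-Q(k,y)Q(y,l)\\
&=C(k,y)C(y,l)-(Q-C)(k,y)\,(Q-C)(y,l).
\end{align*}
The last product vanishes unless $k>y>l$. In particular it vanishes whenever $k\le l+1$. As $C$ is symmetric, we conclude that
\begin{equation}\label{eq:XC}
\cX_yC(k,l)=C(k,y)C(y,l),\qquad \cX_yD(k)=0\qquad\text{for all }k,l.
\end{equation}
By \eqref{eq:Xab} and \eqref{eq:XC}, $\cX_yR=0$ and $\cX_yH=H^f_yH^g_y-Z(a,y)Z(b,y)$. Hence
\[
\cX_yF=\big(Z(a,y)Z(b,y)-H^f_yH^g_y\big)F,
\]
and \eqref{eq:ward} becomes \eqref{eq:key}.
\end{proof}

\subsection{The case $h=0$}

All the variables in \eqref{eq:polymer} with an index $k<a$ or $l<a$ vanish. So we may assume that $f,g,h$ are supported in $I=\{a,\dots,K\}$ for some $K\ge b$. By continuity we may also assume that $f,g>0$ on $I$.

We now let $t$ vary. From $dZ(j,k)=Z(j,k-1)\,dt+Z(j,k)\,dB_k$ and It\^o's formula,
\[
dC(k,l)=\big(C(k-1,l)+C(k,l-1)+1_{k=l}(C(k,k)+D(k))\big)\,dt+C(k,l)(dB_k+dB_l).
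\]
The term $D(k)$ arises because $Q(k,k-1)=C(k,k-1)+D(k)$. It follows that
\[
dH=\sum_{k\in I}\big(f(k+1)H^f_k+g(k+1)H^g_k+f(k)g(k)(C(k,k)+D(k))\big)\,dt+\sum_{k\in I}\big(f(k)H^f_k+g(k)H^g_k\big)\,dB_k .
\]
Set $\Lambda_t(f,g)=\E e^{-H}$ and $\cG_f=\sum_{k\in I}\big(f(k+1)\partial_{f(k)}+\frac12f(k)^2\partial_{f(k)}^2\big)$. Since $H$ is affine in $f$ and in $g$, another use of It\^o's formula yields
\[
\partial_t\Lambda_t=(\cG_f+\cG_g)\Lambda_t+\sum_{k\in I}f(k)g(k)\,\E\big[\big(H^f_kH^g_k-C(k,k)-D(k)\big)e^{-H}\big].
\]
The sum is zero by Lemma~\ref{lem:key}. At $t=0$ we have $C=0$, so $\Lambda_0(f,g)=e^{-f(a)-g(b)}$.

The operator $\cG_f$ generates the linear diffusion $df_s(k)=f_s(k+1)\,ds+f_s(k)\,dB'_k(s)$, with $f_s(K+1)=0$, which stays in $(0,\infty)^I$. Let $f_s$ and $g_s$ be independent such diffusions started from $f$ and $g$. Then $\Lambda_{t-s}(f_s,g_s)$ is a bounded local martingale, whence
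\[
\Lambda_t(f,g)=\E e^{-f_t(a)}\;\E e^{-g_t(b)}.
\]
Letting $g\to0$ or $f\to0$ identifies the two factors as $\Lambda_t(f,0)$ and $\Lambda_t(0,g)$. This is \eqref{eq:polymer} for $h=0$.

\subsection{General $h$}

Let $\mu$ be the law of $(D(k))_{k\in I}$ weighted by $e^{-H}$. Let $\nu$ be the law of $(Z^{(1)}(a,k)Z^{(2)}(b,k))_{k\in I}$ weighted by $\exp(-\sum_kf(k)Z^{(1)}(a,k)-\sum_kg(k)Z^{(2)}(b,k))$. Both are finite measures on $[0,\infty)^I$. Repeated use of Lemma~\ref{lem:key}, together with the case $h=0$, shows that for every multi-index $(n_k)$,
\[
\int\prod_kz_k^{n_k}\,d\mu=\prod_k\big(\partial_{f(k)}\partial_{g(k)}\big)^{n_k}\Lambda_t(f,g)=\int\prod_kz_k^{n_k}\,d\nu .
\]
Choose $\epsilon>0$ with $f,g\ge\epsilon$ on $I$. Since $z^ne^{-\epsilon z}\le n!\,\epsilon^{-n}$, the last integral is at most $\prod_k(2n_k)!\,\epsilon^{-2n_k}$.

Replace each coordinate $z_k$ by $\pm\sqrt{z_k}$, with independent fair signs. The two resulting measures on $\R^I$ have equal moments, and by this bound their moment generating functions are finite near the origin. So they coincide, and $\mu=\nu$. Integrating $e^{-\sum_kh(k)z_k}$ completes the proof of Theorem~\ref{thm:polymer}.

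\begin{rmk}
Suppose that $a=b$, that $h=0$, and that $f,g$ are supported at $a$. Only $B_{a-1}$ and $B_a$ are then involved. Continued to $f(a)=-g(a)\in i\R$, the theorem reduces to Bougerol's identity $\sinh B(t)\eqd B'(\int_0^te^{2B(s)}ds)$ \cite{Bou}, with both sides multiplied by an independent lognormal variable. The zero temperature form of that identity is L\'evy's $\max_{s\le t}B(s)\eqd|B(t)|$. In this sense Theorem~\ref{thm:BL} is L\'evy's identity for infinitely many levels.
\end{rmk}

\section{Proof of Theorem~\ref{thm:general}}

We first send the temperature to zero and then take the KPZ scaling limit.

\subsection{Brownian last passage percolation}

Let $G(s,i;t,k)$ be the maximum of $W(\pi)$ over paths from $(s,i)$ to $(t,k)$, and write $G(i,k)=G(0,i;t,k)$. For $b\le i\le k$, let $G_2(i,k)$ be the maximum of $W(\pi)+W(\pi')$ over the disjoint pairs in the $i$-th term of \eqref{eq:KM}. Equivalently, both paths end at $(t,k)$, and the lower one makes its last jump at time $t$. For $k,l\ge b$ set
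\[
\mathsf C_b(k,l):=\max_{b\le i\le k\wedge l}\big(G(i,k\wedge l)+G(\bi,k\vee l)\big),\qquad
\mathsf V_b(k):=\max_{b\le i\le k}G_2(i,k).
\]
Note that $\mathsf V_b(k)\le\mathsf C_b(k,k)$.

\begin{prop}\label{prop:lpp}
Let $k_1,\dots,k_m\ge b$, and let $G^{(1)},G^{(2)}$ be independent copies of $G$. For all $u_p,v_p,w_p\in\R\cup\{\infty\}$,
\begin{equation}\label{eq:lpp}
\begin{split}
&\Prob\big[G(a,k_p)\le u_p,\ G(b,k_p)\le v_p,\ \mathsf C_b(k_p,k_q)\le u_p+v_q,\ \mathsf V_b(k_p)\le w_p\ \text{ for all }p,q\big]\\
&=\Prob\big[G^{(1)}(a,k_p)\le u_p,\ G^{(2)}(b,k_p)\le v_p,\ G^{(1)}(a,k_p)+G^{(2)}(b,k_p)\le w_p\ \text{ for all }p\big].
\end{split}
\end{equation}
\end{prop}

\begin{proof}
We may assume that the $k_p$ are distinct. By Brownian scaling, $Z_{0,\beta^2t}(i,k)$ has the law of $\beta^{2(k-i)}e^{-\beta^2t/2}\int e^{\beta W(\pi)}d\pi$, jointly in $i$ and $k$, where the paths run over $[0,t]$. Apply Theorem~\ref{thm:polymer} at time $\beta^2t$ with $f,g,h$ supported on the $k_p$ and
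\[
f(k_p)=e^{\beta^2t/2-\beta u_p},\qquad g(k_p)=e^{\beta^2t/2-\beta v_p},\qquad h(k_p)=e^{\beta^2t-\beta w_p}.
\]
By Laplace's method and \eqref{eq:KM}, each term in the two exponents of \eqref{eq:polymer} has the form $e^{\beta(Y-z)+o(\beta)}$ as $\beta\to\infty$, where $Y\le z$ is the corresponding condition in \eqref{eq:lpp}. For Lebesgue-almost every real $(u,v,w)$, all the events $Y=z$ have probability zero, and bounded convergence gives \eqref{eq:lpp}. The other real values follow by right continuity, and infinite values by monotone convergence.
\end{proof}

\subsection{Scaling limit}

We use two known results. For $s\le s'\le t$, let $G(s,s',i;t,k)$ be the largest total weight of two disjoint paths from $(s,i)$ and $(s',i)$ to $(t,k)$. A tilde on $G$ means that we subtract, for each path, its duration and its number of jumps.

\medskip\noindent
\textbf{(A)} \cite[Theorems 1.4--1.6]{DZ}, after Brownian scaling. Give the point $(s,i)$ the coordinates $\big(\frac{s-i}{2N^{2/3}},\frac iN\big)$. As $N\to\infty$, the one-path and two-path functions $N^{-1/3}\tilde G$ converge jointly in law, uniformly on compact sets, to the one-path and two-path values of the extended directed landscape. The limit is continuous, and between times $0$ and $1$ it is $\Sh$.

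\medskip\noindent
\textbf{(B)} \cite{Bar,LR}; see \cite[Theorem 3.1]{DOV}. There are $c,c'>0$ such that for all $n\ge1$ and $x>0$,
\[
\Prob\big[|G(0,1;1,n)-2\sqrt n|>xn^{-1/6}\big]\le c'e^{-cx^{3/2}}.
\]

By the Skorokhod representation theorem we may take the convergence in (A) to be almost sure. We apply Proposition~\ref{prop:lpp} with
\[
t=N,\qquad b=\lfloor2\xi N^{2/3}\rfloor,\qquad a=-b,\qquad k_p=N-\lfloor2y_pN^{2/3}\rfloor .
\]
Then $\bi=-1-i$ for every choice of $b$. Centering $G(i,k)$ by $N+k-i$, $\mathsf C_b(k,l)$ by $2N+k+l$, and $\mathsf V_b(k)$ by $2N+2k$ does not change the form of \eqref{eq:lpp}. We call a quantity rescaled if it is centered in this way and divided by $N^{1/3}$.

For $i=2\tau N^{2/3}$ with $\tau$ bounded, (A) shows that the rescaled $G(\bi,k_p)$ and $G(i,k_p)$ are uniformly close to $\Sh(\tau;y_p)$ and $\Sh(-\tau;y_p)$. Since $k_p$ decreases as $y_p$ increases, the terms of $\mathsf C_b(k_p,k_q)$ converge to those of $\cC_\xi(y_p,y_q)$. Two points remain. The two paths in $G_2$ start on different levels, so (A) does not apply to them directly. We must also discard large $i$.

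\begin{lem}\label{lem:two}
Fix $T>0$ and $p$. In probability,
\[
\max_{0\le i\le2TN^{2/3}}\Big|\frac{G_2(i,k_p)-2N-2k_p}{N^{1/3}}-\Sh(-\tau,\tau;y_p,y_p)\Big|\to0,\qquad\text{where }\tau=\frac{i}{2N^{2/3}}.
\]
\end{lem}

\begin{proof}
Let $n=2i+1$ be the number of levels from $\bi$ to $i-1$. Split the lower path at the time $s$ when it enters level $i$. Before that time it is automatically below the upper path. Hence
\begin{equation}\label{eq:split}
G_2(i,k_p)-2N-2k_p-1=\max_{0\le s\le N}\Big(\big[G(0,\bi;s,i-1)-s-n\big]+\tilde G(0,s,i;N,k_p)\Big).
\end{equation}

Put $L=\log N$, and consider only times in $[0,N]$ and levels in $[-N,2N]$. By (B), Brownian scaling and a union bound, the following event has probability tending to one:
\begin{itemize}
\item every last passage value across $r$ consecutive levels, between integer times at distance $d$, is within $L\sqrt d\,r^{-1/6}$ of $2\sqrt{dr}$;
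\item every $B_m$ oscillates by at most $L$ on every unit interval.
\end{itemize}
We work on this event. For real $s\le s'$, extend the paths to the interval $[\lfloor s\rfloor,\lceil s'\rceil]$, whose length we call $d$. With $\Delta=|\sqrt d-\sqrt r|$, we get for large $N$
\begin{equation}\label{eq:crude}
\begin{split}
G(s,j;s',j+r-1)-(s'-s)-r&\le-\Delta^2+L(r^{1/3}+\Delta)+2L+2\\
&\le-\tfrac14\big(\sqrt{s'-s}-\sqrt r\big)^2+Lr^{1/3}+L^2 .
\end{split}
\end{equation}

Since $n=O(N^{2/3})$, the bracket in \eqref{eq:split} is at most $o(N^{1/3})$ for all $s$. At $s=n$ it is at least $-Ln^{1/3}$, which is $o(N^{1/3})$ in size. For $|s-n|>N^{3/5}$ it is at most $-cN^{8/15}$, with $c=c(T)>0$.

The second term in \eqref{eq:split} is bounded by a sum of two one-path values. By \eqref{eq:crude} it is therefore at most $O(LN^{1/3})$ for all $s$. For $|s-n|\le N^{3/5}$, the points $(0,i)$ and $(s,i)$ have coordinates $(-\tau,o(1))$ and $(\tau+o(1),o(1))$. So by (A), the second term is then $N^{1/3}(\Sh(-\tau,\tau;y_p,y_p)+o(1))$, uniformly in $i$ and $s$.

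Consequently the maximum is attained in the window $|s-n|\le N^{3/5}$, and the lemma follows.
\end{proof}

The tail estimate comes from the identity itself. Let $T>\xi$ and $b_T=\lfloor2TN^{2/3}\rfloor$. Use Proposition~\ref{prop:lpp} with $(a,b)=(-b_T,b_T)$, taking all thresholds infinite except $u_p=u$ and $v_q=v$. This gives
\[
\Prob\big[\mathsf C_{b_T}(k_p,k_q)\le u+v\big]\ge\Prob\big[G(-b_T,k_p)\le u\big]\,\Prob\big[G(b_T,k_q)\le v\big].
\]
Hence, for every $M$, the probability that the rescaled $\mathsf C_{b_T}(k_p,k_q)$ is at most $-2M$ has lower limit at least
\[
F_2\big((y_p-T)^2-M\big)\,F_2\big((y_q+T)^2-M\big)
\]
as $N\to\infty$. This tends to $1$ as $T\to\infty$. The same bound with $q=p$ applies to $\mathsf V_{b_T}(k_p)\le\mathsf C_{b_T}(k_p,k_p)$. On the other hand, the rescaled terms with $i=b$ are tight.

It follows that restricting the maxima in $\mathsf C_b$ and $\mathsf V_b$ to $i\le b_T$ changes them only on an event whose probability tends to zero as $N\to\infty$ and then $T\to\infty$. By (A) and Lemma~\ref{lem:two}, the rescaled restricted maxima converge to the suprema over $\tau\in[\xi,T]$. These equal $\cC_\xi(y_p,y_q)$ and $\cV_\xi(y_p)$ for all large $T$.

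Thus the rescaled variables on each side of \eqref{eq:lpp} converge jointly in law to those on the same side of \eqref{eq:general}. This proves \eqref{eq:general} for almost every real $(u,v,w)$. As before, right continuity and monotone convergence give all other values.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:one}}

All the processes are continuous, so it is enough to compare finite dimensional distributions.

Take every $v_p=\infty$ in \eqref{eq:general}. The conditions on $\Sh(-\xi;\cdot)$ and $\cC_\xi$ disappear, and we find that
\[
\big(\Sh(\xi;\cdot),\,\cV_\xi\big)\eqd\big(\Aipp^{(1)}(\cdot-\xi),\ \Aipp^{(1)}(\cdot-\xi)+\Aipp^{(2)}(\cdot+\xi)\big).
\]
This is Theorem~\ref{thm:main} (ii).

For (i), take $\xi=0$ and $v_p=u_p$. We have $\cC_0(y,y)=2\cU(y)$ and $\Sh(0;y)\le\cU(y)$. For $\tau\ge0$ and $y\le y'$, uncrossing two paths gives the quadrangle inequality
\[
\Sh(\tau;y)+\Sh(-\tau;y')\le\Sh(-\tau;y)+\Sh(\tau;y').
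\]
Adding the left side to both sides shows that $\cC_0(y,y')\le\cU(y)+\cU(y')$. So the event on the left of \eqref{eq:general} is just $\{\cU(y_p)\le u_p,\ \cV_0(y_p)\le w_p\text{ for all }p\}$. Therefore
\[
(\cU,\cV_0)\eqd\big(\max\{\Aipp^{(1)},\Aipp^{(2)}\},\ \Aipp^{(1)}+\Aipp^{(2)}\big),
\]
which is (i).

We turn to Theorem~\ref{thm:one}. Reversing time and the order of the levels in Brownian last passage percolation shows that
\[
\big(\Sh(\tau;0),\,\Sh(-\tau;0),\,\Sh(-\tau,\tau;0,0)\big)_{\tau\ge0}\eqd\big(\Sh(0;-\tau),\,\Sh(0;\tau),\,\Sh(0,0;-\tau,\tau)\big)_{\tau\ge0},
\]
where the last entry is the two-path value with endpoints $-\tau$ and $\tau$. In the coupling of the sheet with the Airy line ensemble, $\Sh(0;y)=\Aipp_1(y)$. The two-path case of \cite[Proposition 5.9]{DZ} states that, for $y\le y'$,
\[
\Sh(0,0;y,y')=\Aipp_1(y)+\max_{y\le\sigma\le y'}\big(\Aipp_2(\sigma)+\Aipp_1(y')-\Aipp_1(\sigma)\big).
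\]
Hence
\begin{equation}\label{eq:triple}
\big(\Sh(0;0),\,\cU(0),\,\cV_0(0)\big)\eqd\big(\Aip(0),\,U,\,V\big).
\end{equation}
Theorem~\ref{thm:one} is now Theorem~\ref{thm:main} with $\xi=0$, evaluated at $y=0$.

\begin{rmk}
The quantity $\cV_0$ accounts for the top curves of two independent Airy line ensembles. It is natural to ask whether $2m$ disjoint paths with symmetric starting points give the sum of the top $m$ curves of both ensembles. We have not proved this. Our argument also does not give the law of the maximizing $\tau$ in Theorem~\ref{thm:BL}, which was asked for in \cite{BL}.
\end{rmk}

\section{Formula of joint distributions}

The results above determine the joint law of $\Aip(0)$, $U$ and $V$ in terms of $F_2$. By \eqref{eq:triple} and Theorem~\ref{thm:general} with $m=1$ and $\xi=0$, for $x\le x'$ and $w\in\R$,
\begin{equation}
\Prob\big[\Aip(0)\le x,\ 2U\le x+x',\ V\le w\big]=\int_{-\infty}^xF_2\big(\min\{x',w-s\}\big)\,F_2'(s)\,ds .
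\end{equation}
The restriction $x\le x'$ loses nothing, since $\Aip(0)\le U$. The pair $(U,V)$ has density $2F_2'(u)F_2'(v-u)$ on $\{v<2u\}$. In particular $2U-V$, the cost of requiring the two paths to be disjoint, has the law of $|\chi_1-\chi_2|$.

\end{document}
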